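\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\setlist{nosep}

\title{The ratio spectrum of a knapsack hull pair:\\ what do two hulls reveal about their capacities?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A knapsack instance with capacities $R<D$ determines two value--cardinality hulls. We ask which ratios $D/R$ are compatible with a given pair of hulls, and call the set of these ratios the spectrum of the pair. Every spectrum is a finite union of open intervals with rational or infinite endpoints, and a nonempty spectrum is a ray when the larger hull has at most two increments. In general, spectra are universal: for every compact set $\mathcal K\subset(1,\infty)$ and every open set $\Omega\supseteq\mathcal K$, some pair is realizable at all ratios in $\mathcal K$ and at no ratio outside $\Omega$. Its two hulls can be taken to agree within a factor $1+\varepsilon$. Consequently a pair can determine the ratio to any precision, a spectrum can have arbitrarily many components, and no system of inequalities linear in the capacities characterizes realizability at given capacities. The proof constructs pairs that force the item values in every realization while hiding one discrete choice.
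\end{abstract}

\section{Introduction}
What do the value--cardinality hulls of one item set at two capacities say about the capacities themselves? Chaudhary and Khandelwal \cite{CK1} study which pairs of hulls occur when the items and the capacities $R<D$ are all free. Scaling sizes and capacities together changes neither hull, so the hulls can carry information only about $D/R$. We call the set of ratios at which a pair can be realized its \emph{spectrum}.

There is a natural reason to expect an interval. Once the item values and the optimal sets are fixed, the remaining conditions on sizes and capacities are linear, and the compatible ratios do form an interval. The hulls, however, record only the count and total value of an optimal set. We show that this loss of information makes the spectrum essentially arbitrary.

\medskip\noindent\textbf{Contributions.}

\smallskip\noindent\textbf{Shape.} Every spectrum is a finite union of open intervals with rational or infinite endpoints (Proposition~\ref{prop:shape}).

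\smallskip\noindent\textbf{Small terminal counts.} If the larger hull has at most two increments, the only nonempty spectra are $(1,\infty)$ and $(2,\infty)$. Three increments allow a bounded spectrum (Proposition~\ref{prop:two}, Example~\ref{ex:bounded}).

\smallskip\noindent\textbf{Rigidity.} Numerical conditions on the hulls force optimal sets at $R$ to lie inside one optimal set at $D$. For the pairs we construct, they determine every value in that set (Lemmas~\ref{lem:cliff}, \ref{lem:contain} and~\ref{lem:values}).

\smallskip\noindent\textbf{Universality.} There is a spectrum between any compact subset of $(1,\infty)$ and any neighborhood of it (Theorem~\ref{thm:main}).

\smallskip\noindent\textbf{Prescribed capacities.} Every pattern of realizability and nonrealizability at finitely many ratios occurs. This rules out any characterization by inequalities linear in $R$ and $D$ (Corollaries~\ref{cor:patterns} and~\ref{cor:linear}).

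\paragraph{The size of a reservation.}
In the interpretation of \cite{CK1}, a mandatory item of size $D-R$ has been set aside. The spectrum then lists the shares $1-R/D$ that this item could have occupied, given the two revenue hulls. By Theorem~\ref{thm:main}, there are two hulls that differ by less than $1\%$ at every count and imply that the share was within $0.001$ of $0.1$ or of $0.9$. Both $0.1$ and $0.9$ are consistent with these hulls.

\subsection{Relation to prior work}
The objects and the pruning argument come from \cite{CK1}, whose Proposition~6.1 decides by linear programming whether a specified witness admits sizes and capacities. A second paper by the same authors \cite{CK2} asks how large a common first increment makes a dominant pair realizable, and its Proposition~3.4 shows that the admissible increments need not form a ray. That statement varies the target. Here the target is fixed and the capacities vary; both earlier papers quantify the capacities existentially. Lemma~\ref{lem:cliff} builds on an observation in \cite[Lemma~3.1 and Proposition~3.4]{CK2}: if a $D$-feasible set is still too valuable for $R$ after an item is deleted, then that item is smaller than $D-R$.

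Other inverse knapsack problems start from a given item set and adjust its profits \cite{RFS} or a scalar parameter \cite{BP}. A ratio of two thresholds appears in the critical threshold value of a simple game \cite{GHS,FK}. There the winning and losing sets are given, and a single linear program determines the admissible ratios. We use the word universality in the spirit of Mn\"ev's theorem on realization spaces \cite{Mnev}, although our statement is one-dimensional and approximate.

The proof also uses three familiar devices: rapidly increasing values to identify a subset from its sum, prime denominators for the same purpose (as in \cite{Woj}), and Dantzig's density criterion for the fractional knapsack \cite{Dan}.

\paragraph{What is not claimed.}
Theorem~\ref{thm:main} prescribes a spectrum up to an arbitrarily small error. It does not prescribe the endpoints exactly. The constructed hulls are very long, and we do not optimize their length or treat cardinality caps.

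\section{Setting and the ratio spectrum}
An instance has finitely many items with rational values $a_x\ge0$ and real sizes $d_x>0$, and real capacities $0<R<D$. The value and size of a set $S$ are $G(S)$ and $d(S)$. We write $S+x$ and $S-x$ for adding and deleting an item.

As in \cite{CK1}, the indices $w$ and $r$ belong to $D$ and $R$. A target $H_\alpha$ is a rational sequence on $\{0,\dots,b_\alpha\}$ that starts at zero and has positive nonincreasing slopes. The slopes are $h_1,h_2,\dots$ for $H_w$ and $\rho_1,\rho_2,\dots$ for $H_r$; beyond the terminal count $b_\alpha$ they are zero. Put $\bar H_\alpha(j)=H_\alpha(\min\{j,b_\alpha\})$. A \emph{vertex} is a positive count after which the slope drops.

An instance \emph{realizes} $(H_w,H_r)$ if, at each capacity, every feasible set $S$ satisfies $G(S)\le\bar H_\alpha(|S|)$, and each vertex $j$ has a \emph{witness}: a feasible $j$-set of value $H_\alpha(j)$. The spectrum is
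\[
 \Sigma(H_w,H_r)=\{D/R:\ \text{some instance with capacities $R<D$ realizes }(H_w,H_r)\}.
\]
We will use the following facts throughout.

\begin{lemma}[Sets on the hull]\label{lem:basic}
In a realization, let $Z$ be a feasible $j$-set of value $H_\alpha(j)$, and let $s_1,s_2,\dots$ be the slopes of $H_\alpha$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Any $i$ items of $Z$ are worth at least $s_{j-i+1}+\dots+s_j$. In particular, each is worth at least $s_j$.
\item If $x\notin Z$ and $a_x>s_{j+1}$, then $Z+x$ does not fit.
\item If $s_{j+1}\le c\le s_j$, then $Z$ maximizes $G(S)-c|S|$ over all feasible $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply the hull bound to the complementary subset of $Z$ for (a), and to $Z+x$ for (b). Part (c) follows from the concavity of $\bar H_\alpha$.
\end{proof}

\begin{proposition}[Shape]\label{prop:shape}
Every spectrum is a finite union of open intervals with rational or infinite endpoints. Each of its rational points is attained with integer sizes and capacities. The realizations with fixed items, values and witnesses contribute an interval.
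\end{proposition}
\begin{proof}
We reduce to finitely many linear systems. As in \cite[Lemma~3.8]{CK1}, keeping one witness per vertex preserves the hulls and the capacities, and bounds the number of items in terms of the target. So only finitely many pairs of feasible families need to be considered.

Normalize $R=1$. The vectors $(d,D)$ that induce a given pair of families solve a finite system of weak and strict rational linear inequalities. Their projection to $D$ is an interval with rational or infinite endpoints. Its rational points lift to rational solutions, which scale to integers. The spectrum is open because a small increase of either capacity changes no feasible set.

With values and witnesses fixed, the conditions are that the witnesses fit and that the sets exceeding a hull do not. They define a convex set of vectors $(d,R,D)$, on which $D/R$ is continuous.
\end{proof}

Thus the rational points of the spectrum are exactly the ratios available in the integer model of \cite{CK1}.

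\section{Where the spectrum is a ray}
\begin{proposition}[Terminal count at most two]\label{prop:two}
A realizable pair with $b_w\le2$ has spectrum $(2,\infty)$ if $h_2>\rho_1$, and $(1,\infty)$ otherwise.
\end{proposition}
\begin{proof}
We give new sizes to the items of \cite[Theorem~4.1]{CK1}. The case $b_w=0$ is trivial. Otherwise fix $R<D$. Take an item of value $h_1$ and size $D$, and items of values $\rho_1,\dots,\rho_{b_r}$ with a common tiny size $\delta$. Since $\bar H_r\le\bar H_w$, this settles $b_w=1$. If $0<h_2\le\rho_1$, add an item of value $H_w(2)-\rho_1$ and size $D-\delta$. It fits $D$ with one tiny item and with nothing more.

If $h_2>\rho_1$, neither item of the terminal $w$-witness fits $R$, so $D>2R$. For any such $D$, add instead two items of value $H_w(2)/2$ and size $D/2$. One of them together with tiny items is worth at most $H_w(2)$, because the cited theorem gives $H_r(b_r)\le H_w(2)/2$ in this case.
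\end{proof}

\begin{example}[A bounded spectrum]\label{ex:bounded}
The pair $H_w=(0,4,7,10)$, $H_r=(0,4,6,8)$ is realized in \cite{CK1} at ratio $5/3$. Its spectrum is $(1,2)$. Items of values $4,3,3,2$ and sizes $R,\delta,\delta,\delta$ realize it whenever $0<\delta\le R/3$ and $R+2\delta\le D<R+3\delta$. This gives every ratio in $(1,2)$.

Suppose $D\ge2R$, and let $Z$ be the terminal $r$-witness. An item outside $Z$ that fits $R$ can join $Z$ at $D$, so it is worth at most $2$. Hence $Z$ contains the $r$-witness of value $4$, and its values are $4,2,2$. The three items of the terminal $w$-witness are worth at least $3$ each, so two of them are larger than $R$. One of these two is worth at most $7/2$. Replacing it by the two items of $Z$ of value $2$ gives a $D$-feasible set worth more than $10$, a contradiction.
\end{example}

\section{Forcing the witnesses into one set}
To exclude a ratio we must control all realizations, including those that use unrelated items at different vertices. The next two lemmas remove this freedom. In both, a realization is fixed, $b=b_w$, and $X$ is a terminal $w$-witness.

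\begin{lemma}[A steep drop]\label{lem:cliff}
Suppose $H_w(b)-h_1>H_r(b_r)$. Then $d_x<D-R$ for all $x\in X$. If $j<b$ is an $r$-vertex with $H_r(j)=H_w(j)$ and
\[
 h_j-h_{j+1}>b\,(h_{j+1}-h_b),
\]
then every $r$-witness $Z$ at $j$ is contained in $X$.
\end{lemma}
\begin{proof}
We bound the values in $X\setminus Z$. For $x\in X$, the set $X-x$ is worth more than $H_r(b_r)$. It does not fit $R$, so $d_x<D-R$. If also $x\notin Z$, then $Z+x$ fits $D$, so $a_x\le h_{j+1}$. Were $|X\cap Z|\le j-1$, we would obtain
\[
 H_w(j-1)+h_j+(b-j)h_b\le G(X)\le H_w(j-1)+(b-j+1)h_{j+1},
\]
contrary to the hypothesis.
\end{proof}

From now on we measure values from a large number $M$. The \emph{excess} of an item is $e_x=a_x-M$. We put $e(S)=G(S)-M|S|$ and $E_\alpha(j)=H_\alpha(j)-Mj$.

\begin{lemma}[Containment]\label{lem:contain}
Put $n=b_r-1$. Suppose that $b\ge n+2$, that $k$ is an integer with $2\le k\le n-2$, and that $C>0$, $\Gamma\ge5bC$ and $M\ge4\Gamma$. Assume:
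\begin{enumerate}[label=\textup{(\roman*)}]
\item $h_1=\rho_1=M+\Gamma$ and $\sum_{i=2}^b|h_i-M|\le C$;
\item $|E_r(j)-\Gamma|\le C$ for $1\le j\le n-k$;
\item $E_r$ is affine on $[n-k,n]$, $|E_r(n)|\le C$, and $\rho_{n+1}=M/2$.
\end{enumerate}
Then Lemma~\ref{lem:cliff} applies, no $n+1$ items of $X$ fit $R$, and $X$ has an item $g$ of excess $\Gamma$ with
\begin{equation}\label{eq:D}
 d(X)\le D<d(X)+d_g.
\end{equation}
Moreover, every $r$-witness with count in $[n-2k+2,\,n-k]$ is contained in $X$.
\end{lemma}
\begin{proof}
We first find a cheap item $o$ outside $X$. Any further witness item outside $X$ must then be too large to replace $g$ jointly with $o$, and this makes it too large for its own witness.

\emph{The item $g$.} We have $H_w(b)-h_1\ge(n+1)M-C>H_r(n+1)$, so Lemma~\ref{lem:cliff} applies. At $j=1$ it gives an item $g\in X$ of excess $\Gamma$. Furthermore,
\begin{equation}\label{eq:small}
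 |e(A)|\le C\qquad(A\subseteq X-g).
\end{equation}
The upper bound holds because $A+g$ fits $D$, and the lower bound is Lemma~\ref{lem:basic}(a). In particular, any $n+1$ items of $X$ are worth at least $(n+1)M-C$ and do not fit $R$. From (ii) and (iii) we also have
\begin{equation}\label{eq:drop}
 E_r(j)\le\Gamma-\Gamma/k+C<\Gamma-3C\qquad(n-k<j\le n).
\end{equation}

\emph{The item $o$.} Let $Z^*$ be a terminal $r$-witness and put $B=Z^*\setminus X$. Then $B\ne\varnothing$ and $|X\setminus Z^*|>|B|$. Take any $A\subseteq X\setminus Z^*$ with $|A|=|B|-1$, and let $Y_A=(Z^*\cap X)\cup A$. This set has $n$ items, and
\[
 G(B)-G(A)=H_r(n+1)-G(Y_A)\ge M/2-\Gamma-2C>0.
\]
So $(X\setminus A)\cup B$ does not fit $D$, which gives $d(A)<d(B)$. Hence $Y_A$ fits $R$ and $e(Y_A)\le C$. By \eqref{eq:small}, $g\notin Y_A$. As $A$ was arbitrary, $g\notin Z^*$ and $|B|=1$.

Write $Z^*=Y+o$ with $Y\subseteq X-g$ and $o\notin X$. Then $M/2\le a_o\le M/2+2C$. For a $k$-subset $S$ of $Y$, the set $(Y\setminus S)+g$ has count $n-k+1$ and excess at least $\Gamma-C$. By \eqref{eq:drop} it does not fit $R$, whereas $Y+o$ does. Thus
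\begin{equation}\label{eq:g}
 d_g>d(S)+d_o\qquad(S\subseteq Y,\ |S|=k).
\end{equation}
Since $X+o$ does not fit $D$, this proves \eqref{eq:D}.

\emph{Containment.} Let $Z$ be an $r$-witness with count $j$ in the stated range. It contains $g$, since otherwise $Z+g$ would fit $D$ with excess at least $2\Gamma-C>\Gamma+C$. Suppose $z\in Z\setminus X$. The pair $\{g,z\}$ fits $R$, so $e_z\le C$, and Lemma~\ref{lem:basic}(a) gives $e_z\ge-2C$. In particular $z\ne o$.

The set $X-g+z+o$ is worth at least $M/2-\Gamma-2C>0$ more than $X$, so $d_z+d_o>d_g$. Since $|Y\setminus Z|\ge n-j\ge k$, we can choose a $k$-subset $S$ of $Y\setminus Z$, and \eqref{eq:g} gives $d(S)<d_z$. Then $(Z-z)\cup S$ fits $R$. Its count $j+k-1$ lies in $(n-k,n]$ and its excess is at least $\Gamma-3C$. This contradicts \eqref{eq:drop}.
\end{proof}

\section{Universality of the spectrum}
\begin{theorem}[Universality]\label{thm:main}
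Let $\mathcal K\subseteq\Omega\subseteq(1,\infty)$, with $\mathcal K$ nonempty and compact and $\Omega$ open, and let $\varepsilon>0$. There is a pair of integer-valued targets with
\[
 \mathcal K\subseteq\Sigma(H_w,H_r)\subseteq\Omega
 \qquad\text{and}\qquad
 \bar H_r\le\bar H_w\le(1+\varepsilon)\bar H_r.
\]
\end{theorem}

\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\textbf{Quantifiers.} A single pair serves every ratio in $\mathcal K$, with item sizes that depend on the ratio. The exclusion outside $\Omega$ covers all instances, whatever their values and number of items.
\end{minipage}}

\medskip
Fix rationals $\xi_1>\dots>\xi_J>0$ with $J\ge2$, and a rational $\Lambda\in(1,2]$. We construct a pair whose spectrum approximates the union of the intervals $[1+\xi_j,\,1+\Lambda\xi_j]$.

The mechanism is as follows. As the count grows, the optimal set at $R$ gives up $J$ \emph{blocks} of equal excess, one at a time, in exchange for nearly identical \emph{rulers}. The hull shows the approximate size of each departing block, but not which block it is. One block is tied in size to many \emph{amplifier} classes, which together account for almost all of $D-R$. Its hidden departure time selects the index $j$. Almost all of $R$ is occupied by \emph{ballast}, whose size is compared with the rulers through \emph{fillers}. That comparison leaves a factor $\Lambda$ free.

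\subsection{The target pair}
Put $\Xi=\xi_1+\dots+\xi_J$, and choose parameters in the following order.
\begin{enumerate}[label=(\arabic*)]
\item An integer $\beta\ge4\xi_1/\xi_J$.
\item A positive integer $p$ for which $m=2p\Lambda\Xi$ is an integer at least $2$. Put $\sigma=\beta^m$. Take primes $\nu_1,\dots,\nu_m$ with $\nu_1>\beta$ and $\nu_{i+1}\ge\beta^2\nu_i$. Put $v_i=\beta^i/\nu_i$ and $v_{m+1}=0$.
\item A positive integer $N$ for which all $\Delta_j=N\xi_j$ are integers. Put
\[
 t=N\Xi+\nu_m+J-1,\qquad t'=\lceil\Lambda t\rceil,\qquad q=2t',
\]
so that $t<t'\le2t$. We take $N$ large enough that
\begin{equation}\label{eq:N}
 \Delta_J\ge2,\qquad t\ge\max\{2p+3,\ m(\nu_m+4)\},\qquad t/t'\le1-p/q.
\end{equation}
\item Integers $\Gamma_1,\dots,\Gamma_{p+1},M$, each sufficiently large in terms of everything chosen before it. Only finitely many such lower bounds are needed, and no count depends on these integers.
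\end{enumerate}

The \emph{model set} $X^0$ has the following classes, listed by decreasing excess.
\begin{center}\small
\begin{tabular}{@{}llll@{}}\toprule
Role & Class & Number of items & Excess of each item\\\midrule
Ballast & $P_{p+1}=\{g\}$ & $1$ & $\Gamma_{p+1}$\\
Ballast & $P_i$, $i=p,\dots,1$ & $q-i$ & $\Gamma_i$\\
Spares & $U$ & $J-1$ & $\sigma$\\
Amplifier & $Q_i$, $i=1,\dots,m$ & $\nu_i$ & $v_i$\\
Rulers & $T$ & $t$ & $0$\\
Fillers & $F$ & $t'+q$ & $-\sigma$\\\bottomrule
\end{tabular}
\end{center}
The slopes of $H_w$ are the values of $X^0$ in nonincreasing order.

Put $P=P_1\cup\dots\cup P_{p+1}$. The $J$ blocks are the individual spares and the whole class $Q_m$; each has excess $\sigma$. For a $t'$-subset $F'$ of $F$, write $P_0=F\setminus F'$. The target $H_r$ interpolates linearly through the origin and the (count, value) points of the sets below. It then ends with one further step, of slope $M/2$.
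\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}\toprule
Row & Set & Range & Incoming slope minus $M$\\\midrule
R1 & $P_i\cup\dots\cup P_{p+1}$ & $i=p+1,\dots,1$ & $\Gamma_i$\\
R2 & $P\cup U$ & & $\sigma$\\
R3 & $P\cup U\cup Q_i$ & $i=1,\dots,m$ & $c_i$\\
R4 & $P$, any $J-s$ blocks, and rulers & $s=1,\dots,J$ & $-\sigma/\Delta_s$\\
R5 & $P\cup F'$ & & $-\sigma t'/(t'-t)$\\
R6 & $(P\setminus P_i)\cup F$ & $i=1,\dots,p+1$ & $-\dfrac{e(P_i)-e(P_{i-1})}{|P_{i-1}|-|P_i|}$\\\bottomrule
\end{tabular}
\end{center}
In R4, the number of rulers is $\Delta_1+\dots+\Delta_s$ plus the number of items in the omitted blocks. The count and value therefore do not depend on which blocks are omitted. All $t$ rulers are used exactly when $s=J$, and the set is then $P\cup T$.

In R3, $c_1=v_1<1$ and $c_i=(\beta^i-\beta^{i-1})/(\nu_i-\nu_{i-1})$ for $i\ge2$. The growth of the primes gives
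\begin{equation}\label{eq:c}
 c_i>\beta^{i-1}/\nu_i\ge v_{i+1}\quad(1\le i\le m),
 \qquad c_i<v_i\quad(2\le i\le m).
\end{equation}
By \eqref{eq:c} and choice (4), the listed slopes decrease strictly and exceed $M/2$. So $H_r$ is a target, and every listed point is a vertex.

Lemma~\ref{lem:contain} applies with
\[
 n=|P|+t'+q-1,\qquad k=q-1-p,\qquad \Gamma=\Gamma_{p+1},\qquad C=\sum_{x\in X^0-g}|e_x|,
\]
because every listed set except the last contains $g$. By \eqref{eq:N}, $n-2k+2=|P|-t'+2p+3\le|P|$. The lemma thus covers R2--R5, and R6 for $i\le p$. Lemma~\ref{lem:cliff} covers R1, by the growth of the $\Gamma_i$. We call all of these vertices \emph{controlled}. In every realization, their witnesses lie in the terminal $w$-witness $X$.

\subsection{The values are forced}
\begin{lemma}\label{lem:values}
In every realization, $X$ has the same multiset of values as $X^0$. When its items are labeled accordingly, each witness at a controlled vertex in R3--R6 has the listed form.
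\end{lemma}
\begin{proof}
We identify the ballast and spares from the top, and the other classes from the bottom.

\emph{Ballast and spares.} At each count $j$ in R1 and R2, the set $X$ has a $j$-subset worth $H_w(j)$. So its $j$ best items are worth exactly $H_w(j)$, and each remaining item is worth at most $h_{j+1}$. Between consecutive such counts, starting from zero, $H_w$ is affine. The items in between therefore all have that slope as their value. This identifies $P_{p+1},\dots,P_1$ and $U$.

Put $C_0=\sum_{x\in X^0\setminus P}|e_x|$. As in \eqref{eq:small}, $|e(A)|\le C_0$ for all $A\subseteq X\setminus P$. Choice (4) ensures $\Gamma_i>2C_0+q(\Gamma_1+\dots+\Gamma_{i-1})$ for each $i$. Two subsets of $P$ whose excesses differ by at most $2C_0$ then meet each $P_i$ in equally many items, as we see by examining the highest class where they do not. Hence every controlled witness meets $P$ as listed.

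\emph{Fillers and rulers.} By Lemma~\ref{lem:basic}(a), every item of $X$ has excess at least $-\sigma$. A witness for R6 with $i=1$ has $t'+q$ items outside $P$, of average excess $-\sigma$. They all have this excess and form $F$.

The set $X\setminus F$ again lies on $H_w$, so its items have nonnegative excess. It follows that the controlled witnesses in R5 and R6 have the listed form. Witnesses in R3 and R4 contain no filler, because their incoming slopes exceed $M-\sigma$. A witness for R4 with $s=J$ has $t$ items outside $P$, of total excess zero. They all have excess zero and form $T$.

\emph{Amplifier classes.} Suppose $Q_{i+1},\dots,Q_m$ have been identified, and let $X_i$ consist of the items still unlabeled. The set $P\cup U\cup X_i$ lies on $H_w$. So each item of $X_i$ has excess at least $v_i$, and
\[
 e(X_i)=\beta+\dots+\beta^i<\beta^i+\sigma.
\]
A witness $Z$ for R3 at index $i$ has only items of excess at least $c_i>v_{i+1}$. It therefore lies in $P\cup U\cup X_i$, and $e(Z\cap X_i)=\beta^i+\sigma|U\setminus Z|$. This forces $U\subseteq Z$. Then $Z\cap X_i$ has $\nu_i$ items of average excess $v_i$, and they form $Q_i$.

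\emph{Row R4.} A witness $Z$ at index $s$ satisfies
\[
 \sigma|Z\cap U|+\sum_{i=1}^m\frac{\beta^i\,|Z\cap Q_i|}{\nu_i}=(J-s)\sigma.
\]
The $\nu_i$ are distinct primes larger than $\beta$, so $Z$ contains all or none of each $Q_i$. Since $\beta+\dots+\beta^{m-1}<\sigma$, reduction modulo $\sigma$ excludes $Q_1,\dots,Q_{m-1}$. Thus $Z$ consists of $P$, exactly $J-s$ blocks, and rulers.
\end{proof}

\subsection{The sizes are forced up to one choice}
In the rest of this section, all constants implied by $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:sizes}
Scale a realization so that $R-d(P)=t$. There are $j\in\{1,\dots,J\}$ and $\ell\in\bigl(t/(t'+1),\,1\bigr)$ such that
\begin{equation}\label{eq:capacities}
 R=pq\ell+O(t),\qquad D-R=m\Delta_j+O(t).
\end{equation}
\end{lemma}
\begin{proof}
We show that the rulers have nearly unit size and use them to measure the other classes. Order each of $U$, $T$ and $F$ by size, breaking ties once and for all. We may assume that the controlled witnesses use initial segments of these orders. Each of $U$, $T$ and $F'$ fits $R$ together with $P$, so each has size at most $t$.

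\medskip\noindent\textbf{(A) Rulers.} We claim that
\begin{equation}\label{eq:ruler}
 \bigl|d(S)-|S|\bigr|<1\qquad(S\subseteq T).
\end{equation}
Put $\gamma=\sigma t'/(t'-t)$. By Lemma~\ref{lem:basic}(c), $P\cup T$ maximizes $e(\cdot)+\gamma|\cdot|$ among the sets that fit $R$. A ruler contributes $\gamma$ to this objective, and a filler contributes $\gamma t/t'$.

For nonempty $S\subseteq T$, let $i$ be the least integer with $|S|+it/t'>t$. Then $1\le i\le t'$, and the $i$ smallest fillers have total size at most $it/t'$. They do not fit $R$ together with $P\cup S$, so $d(S)>t-it/t'>|S|-1$. Taking complements and using $d(T)\le t$ completes \eqref{eq:ruler}. In particular, all rulers have size less than $2$. The smallest ruler $u$ has size at most $1$.

\medskip\noindent\textbf{(B) The hidden index.} Let $Z_0=P\cup U\cup Q_m$, and let $Z_1,\dots,Z_J$ be the witnesses in R4. All have size in $(R-2,R]$. For $Z_J$ this follows from \eqref{eq:ruler}. Each of the others omits a ruler, which cannot be added by Lemma~\ref{lem:basic}(b).

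Let $j$ be the first index for which $Z_j$ omits $Q_m$. Both $Z_{j-1}$ and $Z_j$ use the $J-j$ smallest spares. So $Z_j$ arises from $Z_{j-1}$ by replacing $Q_m$ with $\Delta_j+\nu_m$ rulers. With \eqref{eq:ruler}, this gives
\[
 |d(Q_m)-\Delta_j-\nu_m|<3.
\]

\medskip\noindent\textbf{(C) Amplification.} Put $\mu=t-d(U)$. Row R3 gives $d(Q_i)\le\mu$ for all $i$. For $i<m$, the smallest item of $Q_{i+1}$ has size at most $\mu/\nu_{i+1}$. It cannot be added to $P\cup U\cup Q_i$, since $v_{i+1}>c_{i+1}$. Hence $d(Q_i)>\mu-\mu/\nu_{i+1}$. Likewise $u$ cannot be added to $Z_0$, so $d(Q_m)>\mu-1$ and $|\mu-\Delta_j|<\nu_m+4$. Using $\sum_i1/\nu_i<1$ and \eqref{eq:N}, we obtain
\begin{equation}\label{eq:amp}
 \sum_{i=1}^md(Q_i)=m\mu+O(t)=m\Delta_j+O(t).
\end{equation}

\medskip\noindent\textbf{(D) Ballast.} Let $\ell=d(P_0)/q$ be the average size in $P_0$. Every filler is smaller than $u$, since otherwise exchanging the two would improve the first witness in R6. So $\ell<1$. No $z\in P_0$ can be added to $P\cup F'$, so $t<d(F')+d_z\le(t'+1)d_z$. Hence $\ell>t/(t'+1)$.

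The ruler $u$ cannot be added to any controlled witness in R5 or R6, so all of them have size in $(R-1,R]$. Comparing R5 with R6 gives
\[
 |d(P_i)-q\ell|<1\qquad(1\le i\le p).
\]
The set $(P-g)\cup F\cup\{u\}$ consists of $n+1$ items of $X$ and does not fit $R$, whereas $(P\setminus P_p)\cup F$ does. Therefore $d_g<d(P_p)+1<q+2$.

Since $p\le t$ and $q\le4t$, we conclude that $R=t+d(P)=pq\ell+O(t)$. Finally, \eqref{eq:D} gives
\[
 D-R=\sum_{i=1}^md(Q_i)+d(U)+d(T)+d(F)-t+O(d_g),
\]
which is $m\Delta_j+O(t)$ by \eqref{eq:amp}.
\end{proof}

\subsection{Every choice is realized}
\begin{lemma}\label{lem:construct}
For every $j\in\{1,\dots,J\}$ and $\ell\in[t/t',\,1-p/q]$, some realization satisfies \eqref{eq:capacities}. Its items, values and witnesses do not depend on $\ell$.
\end{lemma}
\begin{proof}
We choose sizes for $X^0$ that make the listed sets optimal even among fractional packings, and then add one item.

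Assign the index $j$ to the block $Q_m$, and the other $J-1$ indices to the spares. A block with index $s$ and $\nu$ items receives total size $\Delta_s+\nu$. The blocks then have total size $t$. Give every $Q_i$ total size $\mu=\Delta_j+\nu_m$. Give $T$ and $F'$ total size $t$ each, and give each of $P_0,\dots,P_{p+1}$ total size $q\ell$. Within each of these groups, all sizes are equal. Put
\[
 R=t+(p+1)q\ell,\qquad D=d(X^0).
\]
These capacities satisfy \eqref{eq:capacities}. In R4, omit the blocks with indices $1,\dots,s$. The sets in R1 and R2 fit $R$, and those in R3--R6 have size exactly $R$.

The last set in R6 has $n$ items, each of size at most $1$, and every other item has size at least $1$. So no $n+1$ items fit $R$. Up to the first vertex in R3 we have $H_r=H_w$, and the bound $H_r$ holds for all subsets of $X^0$.

Consider a later segment of $H_r$, with slope $M-\gamma$, that ends at a listed set $Z$. Call $(e_x+\gamma)/d_x$ the \emph{density} of $x$. It suffices to find $\lambda\ge0$ such that densities are at least $\lambda$ in $Z$ and at most $\lambda$ outside $Z$. Indeed, every $S\subseteq X^0$ that fits $R$ then satisfies
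\[
 e(S)+\gamma|S|\le e(Z)+\gamma|Z|+\lambda\bigl(d(S)-R\bigr)\le e(Z)+\gamma|Z|,
\]
so it lies on or below the line of the segment. In R3--R5, our $\lambda$ is bounded independently of the $\Gamma_i$. The items of $P$ have density at least $(\Gamma_1-1)/q$, which exceeds $\lambda$ by choice (4).

\emph{Row R3, $i\ge2$.} Here $\gamma=-c_i$, and $Q_l$ has density $(\beta^l-c_i\nu_l)/\mu$. As the $c_l$ decrease, this is largest for $l=i-1$ and $l=i$. Let $\lambda$ be this maximum. Then
\[
 0<\lambda\le\frac{\sigma}{\beta\Delta_J}\le\frac{\sigma}{4\Delta_1}\le\frac{\sigma-1}{\Delta_1+1},
\]
and every spare has density at least the last quantity. Rulers and fillers have negative density.

\emph{Rows R4 and R5.} Take $\lambda=\gamma$, which is the density of a ruler. The block with index $s$ has density at least $\gamma$ when $\gamma\le\sigma/\Delta_s$, and at most $\gamma$ when $\gamma\ge\sigma/\Delta_s$. For $l<m$, the class $Q_l$ has density at most $\gamma$ whenever $\gamma\ge\sigma/\Delta_1$, because
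\[
 \beta^l\le\sigma/\beta\le\gamma\Delta_J\le\gamma(\mu-\nu_l).
\]
In R4 the fillers have negative density. In R5 the items of $F'$ have density $\gamma$, and those of $P_0$ have density at most $\gamma$ because $\ell\ge t/t'$.

\emph{Row R6.} The sets in R5 and R6 arise from $P\cup F$ by deleting one of $P_0,\dots,P_{p+1}$, and these classes have equal total size. By the concavity of $H_r$, on the segment with index $i$ the classes $P_{i-1}$ and $P_i$ have the least density among them. Let $\lambda$ be this density. One of the two indices lies in $\{1,\dots,p\}$. The items of that class have positive excess and size at most $1$, so $\lambda\ge\gamma$. By the previous paragraph, all items of $U$, $T$ and the $Q_l$ have density at most $\gamma$. Since $\gamma>\sigma$, the items of $F'$ are at least as dense as those of $P_0$.

\emph{The last step.} Add an item $o$ of value $M/2$ and size $\delta$, and increase $R$ by $\delta$. Choose $\delta\in(0,1)$ so small that no further subset of $X^0$ fits $R$. The last set in R6, together with $o$, attains $H_r(n+1)$. Every slope of $H_r$ is at least $M/2$, so adding $o$ to a feasible set cannot violate $H_r$.

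At $D$, the subsets of $X^0$ give exactly $H_w$. A feasible set that contains $o$ omits an item of $X^0$, and that item is worth more than $o$. So such a set also obeys $H_w$.
\end{proof}

\subsection{Proof of the theorem and consequences}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We cover $\mathcal K$ by intervals of the constructed form, and then choose $p$ and $N$. By compactness, there is a rational $\Lambda\in(1,2]$ such that every interval $[1+\xi,1+\Lambda\xi]$ that meets $\mathcal K$ lies in $\Omega$. Choose rationals $\xi_1>\dots>\xi_J>0$, with $J\ge2$, whose intervals meet $\mathcal K$ and whose interiors cover it. For some $\eta>0$,
\[
 \mathcal K\subseteq\bigcup_j[1+\xi_j+\eta,\,1+\Lambda\xi_j-\eta],
 \qquad
 \bigcup_j[1+\xi_j-\eta,\,1+\Lambda\xi_j+\eta]\subseteq\Omega.
\]
Put $\kappa=\Lambda\Xi N/t'\le1$, so that $m\Delta_j=\kappa\xi_jpq$. In Lemmas~\ref{lem:sizes} and~\ref{lem:construct} we have $\ell\ge1/3$. Dividing \eqref{eq:capacities} by $pq\ge2pt$ gives, for large $p$,
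\[
 \frac DR=1+\frac{\kappa\xi_j+O(1/p)}{\ell+O(1/p)}
 =1+\frac{\kappa\xi_j}{\ell}+O\Bigl(\frac{1+\xi_1}{p}\Bigr).
\]
Fix $p>3/\varepsilon$ so large that the error is less than $\eta/2$. This choice does not depend on $N$. As $N\to\infty$, both $\kappa$ and $1-p/q$ tend to $1$, while $t/t'$ and $t/(t'+1)$ tend to $1/\Lambda$.

For large $N$, Lemma~\ref{lem:sizes} therefore gives $\Sigma(H_w,H_r)\subseteq\Omega$. For each $j$, Lemma~\ref{lem:construct} at the two extreme values of $\ell$ gives ratios within $\eta$ of $1+\xi_j$ and of $1+\Lambda\xi_j$. These two realizations share their values and witnesses. By Proposition~\ref{prop:shape}, every ratio between them is attained, so $\mathcal K\subseteq\Sigma(H_w,H_r)$.

It remains to compare the hulls. Realizability gives $\bar H_r\le\bar H_w$. We have $b_w-n=J+\sum_i\nu_i+t\le3t$ and $n\ge pt$, so $b_w/n<1+\varepsilon$. As $M\to\infty$, the sequences $\bar H_w(i)/M$ and $\bar H_r(i)/M$ converge uniformly to $\min\{i,b_w\}$ and $\min\{i,n+\frac12\}$. Hence $\bar H_w\le(1+\varepsilon)\bar H_r$ for large $M$. Multiplying both targets by a common denominator makes them integer-valued and preserves the spectrum.
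\end{proof}

\begin{corollary}[Arbitrary patterns]\label{cor:patterns}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For any disjoint finite sets $A,B\subset(1,\infty)$, some realizable pair is realizable at every ratio in $A$ and at none in $B$. In particular, the classes of pairs realizable at two different ratios are incomparable, and the number of components of a spectrum is unbounded.
\item Every nonempty closed subset of $[0,1]$ is a limit, in Hausdorff distance, of sets of compatible reserved shares $\{1-1/x:x\in\Sigma(H_w,H_r)\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm:main} to finite sets. For (a), take $\Omega=(1,\infty)\setminus B$ and any nonempty finite $\mathcal K$ with $A\subseteq\mathcal K\subseteq\Omega$. Interlacing $A$ and $B$ produces many components. For (b), approximate the closed set by a finite subset of $(0,1)$. Let $\mathcal K$ be the corresponding set of ratios, and let $\Omega$ be a small neighborhood of $\mathcal K$.
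\end{proof}

\begin{corollary}[No test linear in the capacities]\label{cor:linear}
Realizability at given capacities is not characterized by any system, finite or infinite, of weak or strict inequalities comparing $\varphi(H_w,H_r)\,D$ with $\psi(H_w,H_r)\,R$. The coefficients $\varphi$ and $\psi$ may be arbitrary functions of the pair.
\end{corollary}
\begin{proof}
For a fixed pair, such a system accepts an interval of ratios. By Corollary~\ref{cor:patterns}, some spectrum is not an interval.
\end{proof}

\section{Which spectra occur exactly?}
Proposition~\ref{prop:shape} gives a necessary form for a spectrum, and Corollary~\ref{cor:patterns}(b) shows that no restriction survives passage to limits. Restrictions on exact endpoints remain possible.

\begin{question}
Is every finite union of open subintervals of $(1,\infty)$, with rational or infinite endpoints, the spectrum of some pair?
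\end{question}
Our construction would need exact control of the $O(t)$ terms in \eqref{eq:capacities}. Components reaching $1$ or $\infty$ would need a further idea.

\begin{question}
What is the least $b_w$ that allows a disconnected spectrum, and how fast can the number of components grow with the terminal counts?
\end{question}
By Proposition~\ref{prop:two}, the least such $b_w$ is at least three.

\end{document}
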